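\documentclass[10pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm,palatino,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hyp}{\operatorname{Hyp}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\one}{\mathbf{1}}

\title{On lower bounds for smuggling in several waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n\ge k\ge r$ be positive integers. A smuggler divides one unit of a product among $n$ agents, of whom $k$, chosen uniformly at random, will be seized. He sends the agents in $r$ waves, and observes each wave before loading the next. Let $f_r(n,k)$ be the least possible probability that he loses at least the expected amount $k/n$. For $r=1$ this is the Manickam--Mikl\'os--Singhi problem. We show that, for a large absolute constant $K$,
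\[
f_r(n,k)=\binom{n-r}{k-r}\Big/\binom nk\,,\quad\text{when }\ n\ge Ke^rk\,.
\]
The growth rate $e^r$ is exact: if $C_r$ is the least number such that the formula holds for all $k\ge r$ and $n>C_rk$, then $C_re^{-r}$ converges to a finite positive limit. We also show that $(ck/n)^r\le f_r(n,k)\le(k/n)^r$ whenever $r\le k\le n/2$, with $c>0$ an absolute constant.
\end{abstract}

\section{Introduction, related work and main results}

We write $[n]=\{1,\ldots,n\}$, $x^+=\max\{x,0\}$ and $(x)_s=x(x-1)\cdots(x-s+1)$. A \emph{population} is a finite family $(y_v)_{v\in U}$ of real numbers, and $y(A)=\sum_{v\in A}y_v$. A \emph{$k$-sample} from $U$ is a uniformly random $k$-element subset of $U$. The hypergeometric law $\Hyp(n,m,k)$ is the law of $|A\cap R|$, where $A$ is a $k$-sample from $[n]$ and $R\subseteq[n]$ is a fixed set of size $m$. The binomial law is denoted by $\Bin(m,p)$.

Ai and Pelekis~\cite{AP} motivate their bounds on hypergeometric tails with the following problem. A smuggler loads one unit of a product on $n$ agents, who cross a border at the same time. The authorities seize a $k$-sample of the agents, and the operation \emph{fails} if the amount lost is at least its expected value $k/n$. It is proved in~\cite{AP} that if $n\ge8k$, and all loaded agents carry equal amounts, then it is best to put everything on one agent. This fails with probability $k/n$.

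With arbitrary loads, the same statement for $n\ge4k$ is the Manickam--Mikl\'os--Singhi (MMS) conjecture~\cite{MM,MS}. It was established for $n\ge33k^2$ by Alon, Huang and Sudakov~\cite{AHS}, and for $n\ge10^{46}k$ by Pokrovskiy~\cite{Pok}. Complete proofs were recently given by Fan and Chen~\cite{FC}, by Iarovikova, Kupavskii and Tian~\cite{IKT}, and by Wen and Lv~\cite{WL}. Liu~\cite{Liu} extended the range to $n>10k/3$, where the constant is best possible.

In this article we ask what the smuggler gains if his agents need not cross at the same time. The $k$-sample $A$ of agents to be seized is drawn in advance and is unknown to him. In each of $r$ \emph{waves} he selects some, possibly none, of the agents not yet sent, gives them non-negative loads, sends them, and learns which of them belong to $A$. By the end of the last wave all agents and all of the product must have been sent. Let $L$ be the amount lost. Every plan has $\Exp(L)=k/n$ (Lemma~\ref{recursion}), so the meaning of failure is unchanged, and we set
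\[
f_r(n,k)=\min\,\Prb(L\ge k/n)\,,
\]
the minimum being over all plans with $r$ waves. Smuggling in stages is a familiar theme in inspection games (see~\cite{FM}), where the inspector is a strategic player and the objective is an expected payoff. We are not aware of earlier work on $f_r$ for $r\ge2$.

There is a natural plan. Send one agent with slightly more than the average load. If he gets through, spread the remainder evenly over the other agents, which guarantees success. If he is seized, try again, and in the last wave put all that is left on a single agent. This plan fails only if $r$ specified agents are all seized, so
\begin{equation}\label{star}
f_r(n,k)\ \le\ \frac{(k)_r}{(n)_r}\ =\ \binom{n-r}{k-r}\Big/\binom nk\,,\qquad\text{for }r\le k\le n\,.
\end{equation}
When is it optimal? Define
\[
C_r=\sup\left\{\frac nk\ :\ r\le k\le n\ \text{ and }\ f_r(n,k)<\frac{(k)_r}{(n)_r}\right\}.
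\]
In this notation the MMS conjecture says that $C_1\le4$, and Liu's theorem says that $C_1=10/3$. The number $\binom{n-r}{k-r}$ is also the Erd\H{o}s--Ko--Rado bound for $r$-intersecting families, which holds as soon as $n\ge(r+1)(k-r+1)$ (see~\cite{Wilson}). One might therefore expect $C_r$ to grow linearly, if at all. Our main result shows that it is finite, but grows exponentially.

\begin{theorem}\label{main}
There is an absolute constant $K$ such that $e^r<C_r<Ke^r$ for every $r\ge1$. In particular,
\[
f_r(n,k)=\frac{(k)_r}{(n)_r}\,,\quad\text{when }\ k\ge r\ \text{ and }\ n\ge Ke^rk\,.
\]
Moreover, $C_re^{-r}$ converges as $r\to\infty$.
\end{theorem}

The lower bound is explicit. Put
\[
G(x)=\frac{x^x}{(x-1)^{x-1}}\,,\qquad x>1\,.
\]
Let $\gamma_1$ be the root of $(1-1/\gamma)^3=1/\gamma$ in $(3,4)$, and let $\gamma_{r+1}=1+G(\gamma_r)$. Thus $\gamma_1\approx3.148$, $\gamma_2\approx8.155$ and $\gamma_3\approx21.79$. The number $\gamma_1$ is known from the one-wave problem (see~\cite{HS}).

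\begin{theorem}\label{main2}
Let $r\ge2$ and $1<\gamma<\gamma_r$ be fixed. If $n\to\infty$ and $n/k\to\gamma$, then $\limsup f_r(n,k)<\gamma^{-r}$. Moreover, $C_r\ge\gamma_r>e^r$ for every $r\ge1$.
\end{theorem}

So already with two waves the assumption $n\ge8k$ is not enough. The better plan holds back a large but bounded reserve of $m$ agents. Since $k$ is known, the first wave reveals the number $J$ of reserve agents who will be seized, and $J$ is hypergeometric. The smuggler gains if $J/m$ is so large that~\eqref{star} can be beaten on the reserve. He loses if $J=0$, since he can then no longer make up for a bad first wave. The function $G$ records which of these two rare events is more likely.

Our last result shows that, for $r\le k\le n/2$, no plan improves on~\eqref{star} by more than a constant factor per wave.

\begin{theorem}\label{main3}
There is an absolute constant $c>0$ such that, for all $1\le r\le k\le n/2$,
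\[
\left(\frac{ck}{n}\right)^r\le f_r(n,k)\le\left(\frac kn\right)^r.
\]
\end{theorem}

Theorem~\ref{main} does not follow by applying the MMS bound to each wave, because every wave changes the proportion of seized agents among those who remain. We need a version of that bound for thresholds above the mean, and we need to show that the smuggler cannot avoid the loss at $J=0$ without paying for it elsewhere.

As in~\cite{AP}, we bound a tail from below by comparing the mean absolute deviation with the tail conditional expectation, but we do so for arbitrary populations. We also compare the non-negative sums with the sets that contain a largest element. Looking at the complement of a negative set for this purpose goes back to~\cite{MM}, and the refinement of this idea by eigenvalues of the Kneser graph appears in~\cite{FC,IKT,Liu}; see also~\cite{CSS}. For unshifted sums, \cite{FC} and~\cite{IKT} contain sharper forms of several estimates in Sections~\ref{sec:tce} and~\ref{sec:star}. We prove the shifted forms that we need.

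The constants in our proofs are very poor, and we have not tried to optimize them. We do not know the value of $\lim C_re^{-r}$, nor whether $\gamma_r$ is the true threshold as $k\to\infty$.

\section{Auxiliary results}

\subsection{Reduction to the first wave}

We allow $0\le k\le n$, and we adopt the conventions $f_0\equiv1$ and $f_r(0,0)=1$.

\begin{lemma}\label{recursion}
Let $n,r\ge1$ and let $A$ be a $k$-sample from $[n]$. Every plan has $\Exp(L)=k/n$, and
\begin{equation}\label{rec}
f_r(n,k)=\min_{R,\,y}\ \Exp\Big(\one\{y(A)\ge0\}\cdot f_{r-1}\big(|R|,|A\cap R|\big)\Big)\,,
\end{equation}
where $R$ ranges over the subsets of $[n]$, and $y$ over the zero-sum populations on $[n]$ that are constant on $R$.
\end{lemma}
\begin{proof}
For $r=1$, loads $x_v$ correspond to $y_v=x_v-1/n$, and every zero-sum $y$ arises in this way up to a positive factor. Let $r\ge2$. Suppose that the first wave holds back a set $R$ of $m$ agents and an amount $\rho$. Let $x_v$ be the load of $v$ for $v\notin R$, let $x_v=\rho/m$ for $v\in R$, and put $y_v=x_v-1/n$ and $J=|A\cap R|$. If the later waves lose a fraction $L'$ of $\rho$, then
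\begin{equation}\label{split}
L-k/n=y(A)+\rho\,(L'-J/m)\,,
\end{equation}
where the last term is $0$ if $\rho=0$. The first wave determines $y(A)$ and $J$, and given its outcome $A\cap R$ is a $J$-sample from $R$. Hence $\Exp(L)=k/n$ by induction. Also, the last term of~\eqref{split} is non-negative with conditional probability at least $f_{r-1}(m,J)$. This proves ``$\ge$'' in~\eqref{rec}.

Conversely, given $R$ and $y$, take $x_v=1/n+\varepsilon y_v$ with $\varepsilon>0$ small. If $y(A)<0$, spread the remainder evenly over $R$; the operation then succeeds. If $y(A)\ge0$ and $R\neq\emptyset$, continue with an optimal plan for $f_{r-1}(m,J)$. There are finitely many outcomes, so there is $\delta>0$, independent of $\varepsilon$, such that $L'\le J/m-\delta$ whenever that plan succeeds. For small $\varepsilon$ we then have $L-k/n\le\varepsilon y(A)-\rho\delta<0$.
\end{proof}

Taking $y=\one_{\{u\}}-1/n$ and $R=[n]\setminus\{u\}$ in~\eqref{rec} proves~\eqref{star} by induction. Since some outcome has $L\ge\Exp(L)$, and since $y(A)=-y([n]\setminus A)$, we also obtain
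\begin{equation}\label{trivial}
f_r(n,k)\ge\binom nk^{-1}\qquad\text{and}\qquad f_r(n,k)=f_r(n,n-k)\,.
\end{equation}
In particular, $f_r(n,0)=1$.

\subsection{Mean absolute deviation}

Fix a population $(y_v)_{v\in U}$ of size $N$. For a $\kappa$-sample $A$ from $U$, let $D(U,\kappa)=\Exp|y(A)-\Exp\,y(A)|$.

\begin{lemma}\label{mad}
The ratio $D(U,\kappa)/\kappa$ is non-increasing in $\kappa\ge1$. Moreover, if $I\subseteq U$ has $i\le\kappa<N$ elements, then
\[
D(U\setminus I,\kappa-i)\le\frac N{N-i}\cdot D(U,\kappa)\,.
\]
\end{lemma}
\begin{proof}
The average of a sample is the conditional expectation of the average of a random subsample, so the first claim follows from Jensen's inequality. For the second it suffices to treat $I=\{v\}$. Obtain $A'$ from $A$ by deleting $v$ if $v\in A$, and a random element otherwise. Then $A'$ is a $(\kappa-1)$-sample from $U\setminus\{v\}$. Given $A'$, the deleted element is $v$ with probability $\kappa/N$, and is any other given element outside $A'$ with probability $1/N$. Hence $\Exp(y(A)\mid A')$ equals $(1-1/N)\,y(A')$ plus a constant, and Jensen's inequality applies again.
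\end{proof}

\subsection{Tail conditional expectation}\label{sec:tce}

In this subsection and the next, $A$ is a $\kappa$-sample from $U$ with $1\le\kappa\le N/2$, and $S=S(A)=a+y(A)$ for some real $a$. We fix $u\in U$ with $y_u$ largest, and put
\[
q=\frac\kappa N\,,\qquad V=\Exp|S|\,,\qquad\Delta=y_u-\frac{y(U)}N\,,\qquad\alpha=\Prb(S<0\mid u\in A)\,.
\]
Note that $D(U,\kappa)\le2V$. The first part of the next lemma says that $\Exp(S\mid S>0)\le8V+4\Delta$. Its proof applies a stopping argument in the style of Hoffmann-J{\o}rgensen~\cite{HJ} to Serfling's martingale~\cite{Serfling}.

\begin{lemma}\label{tce}
We have\, $\Exp(S^+)\le(8V+4\Delta)\cdot\Prb(S>0)$\, and\, $\max\{q,\alpha\}\cdot\Delta\le6V$.
\end{lemma}
\begin{proof}
We may assume that $V>0$. Draw the sample one element at a time. Let $x_i\le\Delta$ be the $i$-th value drawn minus the population mean, and let $X_i=x_1+\cdots+x_i$. The conditional expectation of $S$ given the first $i$ draws is $M_i=\Exp(S)+\frac{N-\kappa}{N-i}X_i$, so
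\[
M_i-M_{i-1}=\frac{N-\kappa}{N-i}\left(x_i+\frac{X_{i-1}}{N-i+1}\right)\le2\Delta\,.
\]
By Lemma~\ref{mad}, given the first $i$ draws, the positive and negative parts of $S-M_i$ each have mean at most $\frac12\cdot\frac N{N-i}\cdot2V\le2V$.

Let $\tau$ be the first $i$ with $M_i\ge4V$, and let $h=4V+2\Delta$. Optional stopping gives $\Prb(\tau<\infty)\le\Exp(S^+)/(4V)$. Since $M_0\le V$, we have $M_\tau\le h$ on $\{\tau<\infty\}$, and this event contains $\{S>h\}$. Therefore
\[
\Exp\big((S-h)^+\big)\le2V\cdot\Prb(\tau<\infty)\le\tfrac12\Exp(S^+)\,.
\]
The first claim follows because $S^+-(S-h)^+\le h\cdot\one\{S>0\}$.

Next, $\Exp(S\mid u\in A)=\Exp(S)+\frac{N-\kappa}{N-1}\Delta\ge\Exp(S)+\Delta/2$. Hence $q\Delta/2\le\Exp((S-\Exp S)^+)\le V$. Given $u\in A$, the mean of $S$ is at least $\Delta/2-V$, and the negative part of the centred variable has mean at most $2V$. Markov's inequality gives $\alpha(\Delta/2-V)\le2V$, so $\alpha\Delta\le6V$.
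\end{proof}

Let $0<\varepsilon\le1$. We say that $S$ is \emph{$\varepsilon$-balanced on $U$} if $\Exp(S^+)\ge\varepsilon\,\Exp|S|$. If $\Exp(S)\ge0$, then $S$ is $\frac12$-balanced.

\begin{corollary}\label{tail}
If $S$ is $\varepsilon$-balanced on $U$, then\, $\Prb(S\ge0)\ge\frac\varepsilon{32}\max\{q,\alpha\}$.
\end{corollary}
\begin{proof}
This is trivial if $V=0$. Otherwise, with $t=\max\{q,\alpha\}$, Lemma~\ref{tce} gives $\Prb(S>0)\ge\varepsilon/(8+24/t)\ge\varepsilon t/32$.
\end{proof}

\subsection{Comparison with a star}\label{sec:star}

Let $\beta=\Prb(S\ge0\mid u\notin A)$. We use the following fact about the Kneser graph (see~\cite{Lovasz}). On the $\kappa$-subsets of a set of size $N'\ge2\kappa$, the operator that averages over disjoint $\kappa$-subsets has norm at most $\kappa/(N'-\kappa)$ on functions of mean zero.

\begin{lemma}\label{stability}
Let $q\le2^{-16}\varepsilon^2$, and let $\mathcal E$ be a family of $\kappa$-subsets of $U$. Suppose that $S$ is $\varepsilon$-balanced on $U$, and also on $U\setminus X$ for every $\kappa$-set $X\notin\mathcal E$ with $u\in X$ and $S(X)<0$. Then
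\[
\Prb(S\ge0)\ \ge\ q+\beta/2-\Prb(A\in\mathcal E)\,.
\]
\end{lemma}
\begin{proof}
Let $\alpha'=\Prb(S<0,\,A\notin\mathcal E\mid u\in A)$ and $\delta=\varepsilon q/32$. We claim that $\alpha'\le2^{14}\beta/\varepsilon^2$.

If $\beta>\delta/2$, then $\Prb(S\ge0)\le q+\beta\le65\beta/\varepsilon$, and the claim follows from Corollary~\ref{tail}.

Suppose that $\beta\le\delta/2$. Let $X$ be uniform among the $\kappa$-sets containing $u$, and let $\Gamma(X)$ be the proportion of $\kappa$-subsets of $U\setminus X$ on which $S\ge0$. Then $\Exp(\Gamma)=\beta$. We can compute $\Gamma(X)$ by first extending $X\setminus\{u\}$ to a random $\kappa$-subset $Y$ of $U\setminus\{u\}$, and then averaging over the $\kappa$-subsets of $U\setminus\{u\}$ that are disjoint from $Y$. Since $Y$ is uniform, Jensen's inequality and the Kneser bound give
\[
\Var(\Gamma)\le\left(\frac\kappa{N-1-\kappa}\right)^2\beta\le4q^2\beta\,.
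\]
By Corollary~\ref{tail}, $\Gamma(X)\ge\delta$ for each $X$ counted by $\alpha'$. Chebyshev's inequality now yields $\alpha'\le4q^2\beta/(\delta/2)^2=2^{14}\beta/\varepsilon^2$, which proves the claim.

Finally, $\Prb(S\ge0)=q(1-\alpha)+(1-q)\beta$, and $q\alpha\le q\alpha'+\Prb(A\in\mathcal E)\le\beta/4+\Prb(A\in\mathcal E)$.
\end{proof}

\subsection{Hypergeometric distribution}

Our first lemma shows that repeated negative values create enough fluctuation to overcome a shift. For a positive integer $s$, put
\[
\varepsilon_s=\frac{(3/4)^s}{200s^2}\,.
\]

\begin{lemma}\label{balance}
Let $d>0$. Suppose that a population of size $N$ has non-negative sum, and that $\ell$ specified entries are equal to $-d$. Let $A$ be a $\kappa$-sample with $1\le\kappa\le N/100$. If
\[
\kappa\ell/N\ge50s\qquad\text{or}\qquad N-\ell\le\frac N{2(\kappa+s)}\,,
\]
then $S=-sd+y(A)$ is $\varepsilon_s$-balanced.
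\end{lemma}
\begin{proof}
Since $\Exp|S|=2\Exp(S^+)-\Exp(S)\le2\Exp(S^+)+sd$, it suffices to show that $\Exp(S^+)\ge d\,(3/4)^s/(160s)$.

Assume the second condition, and let $z_v=y_v+d$, so that $S=z(A)-(\kappa+s)d$. Let $E$ be the event that $A$ contains an unspecified entry. Then $z(A)=0$ off $E$, and $\Prb(E)\le\kappa/(2(\kappa+s))$. Hence $\Exp(S^+)\ge\Exp(S\one_E)\ge\kappa d-\kappa d/2\ge d/2$.

Assume the first condition. Mark $m$ of the specified entries so that $\nu:=\kappa m/N\in[20s,21s]$. Since $\kappa\ge50s$, we have $m\le N/2$. Let $H\sim\Hyp(N,m,\kappa)$ count the marked entries in $A$. For $0\le i\le\nu$,
\[
\Exp(y(A)\mid H=i)\ge-di+(\kappa-i)\frac{dm}{N-m}\ge d(\nu-i)\,.
\]
Thus $\Exp(S^+)\ge d\cdot\Prb(H=i_0)$, where $i_0=\lfloor\nu\rfloor-s-1$. For $i_0<i\le\nu+1$ we have $i\ge\nu-2s$ and $m(\kappa-i+1)\le m(\kappa-\nu+3s)\le(\nu+3s)(N-m)$, so
\[
\frac{\Prb(H=i-1)}{\Prb(H=i)}=\frac{i\,(N-m-\kappa+i)}{(m-i+1)(\kappa-i+1)}\ge0.98\cdot\frac{\nu-2s}{\nu+3s}\ge\frac34\,.
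\]
The mode $\lfloor(\kappa+1)(m+1)/(N+2)\rfloor$ of $H$ lies between $i_0$ and $i_0+s+2$. Its probability is at least $1/(86s)$, because $\Prb(H\le2\nu)\ge1/2$. Therefore $\Prb(H=i_0)\ge(3/4)^{s+2}/(86s)$, which is enough.
\end{proof}

The next lemma compares the two rare events described in the introduction.

\begin{lemma}\label{rare}
Let $J\sim\Hyp(n,m,k)$ and $C>1$, and suppose that $n-k\ge2.5\,Ck$. If $5\le j\le\min\{m,k\}$ and $m\le Cj$, then
\[
\Prb(J=j)\le\left(\frac{G(C)\,k}{n-k}\right)^j\Prb(J=0)\,.
\]
\end{lemma}
\begin{proof}
From $\binom mjC^{-j}(1-1/C)^{m-j}\le1$ and $m\le Cj$ we get $\binom mj\le G(C)^j$. By the AM--GM inequality, $(k)_j\le(k-\frac{j-1}2)^j\le k^j(1-0.4j/k)^j$. Also, $n-m-k\ge n-k-Cj\ge(n-k)(1-0.4j/k)>0$. The result follows from
\[
\frac{\Prb(J=j)}{\Prb(J=0)}=\binom mj\frac{(k)_j}{(n-m-k+j)_j}\le\binom mj\frac{(k)_j}{(n-m-k)^j}\,.\qedhere
\]
\end{proof}

Finally, $\ln G(x)=1+\int_{x-1}^x\ln t\,dt$. Concavity of the logarithm therefore gives
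\begin{equation}\label{Gbounds}
e\,(x-0.6)\le e\sqrt{x(x-1)}\le G(x)\le e\,(x-0.5)\,,\qquad\text{for }x\ge3\,.
\end{equation}

\section{Proof of Theorem~\ref{main}}

We use Theorem~\ref{main2}, whose proof in Section~\ref{sec:lower} does not depend on this section. The main work is the following induction step.

\begin{proposition}\label{step}
There is an absolute constant $M$ such that, whenever $s\ge1$ and $C_s$ is finite,
\[
C_{s+1}\le\max\left\{1+G(C_s)\,,\ \frac Ms\cdot C_s\right\}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
We know that $C_1$ is finite; indeed, Lemma~\ref{stability} with $a=0$, $\varepsilon=\frac12$ and $\mathcal E=\emptyset$ gives $C_1\le2^{18}$. By Proposition~\ref{step} every $C_r$ is finite. By~\eqref{Gbounds} we have $1+G(x)<ex$ for $x\ge3$, so $C_{r+1}\le eC_r$ for $r\ge M$. Hence $C_re^{-r}$ is eventually non-increasing, and by Theorem~\ref{main2} it exceeds $1$.
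\end{proof}

For the rest of this section we fix $s\ge1$ and write $C=C_s$, so that $C>\max\{3,e^s\}$. We also fix $k\ge s+1$ and $n$ such that $n/k$ exceeds the maximum in Proposition~\ref{step}, and we write $p=k/n$. Then
\begin{equation}\label{small}
Cp<s/M\qquad\text{and}\qquad p<se^{-s}/M\,.
\end{equation}
Thus, for any fixed $t$, we can make $s^te^{0.95s}p$ as small as we wish, uniformly in $s$, by choosing $M$ large. We use this finitely many times, saying ``by~\eqref{small}''. We also have
\begin{equation}\label{gap}
n-k\ge2.5\,Ck\,.
\end{equation}
For $s=1$ this holds because $M$ is large. For $s\ge2$ it holds because $C>8$, so that $G(C)/C=(1+\frac1{C-1})^{C-1}>2.5$.

Fix $R$ and $y$ as in Lemma~\ref{recursion}. Let $y_R$ be the value of $y$ on $R$, with $y_R=0$ if $R=\emptyset$. Let $W=[n]\setminus R$ be the first wave, and put
\[
m=|R|\,,\quad b=n-m\,,\quad J=|A\cap R|\,,\quad\lambda=\Exp(J)=pm\,,\quad F=\{y(A)\ge0\}\,,\quad h_j=\Prb(F\mid J=j)\,.
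\]
Given $J=j$, the sum $y(A)$ is $jy_R$ plus the sum of a $(k-j)$-sample from $W$. With $g=(k)_s/(n)_s\le p^s$ and $q=(k-s)/(n-s)\le p$, we have to prove that
\begin{equation}\label{goal}
Q:=\Exp\big(\one_F\cdot f_s(m,J)\big)\ \ge\ gq\,.
\end{equation}

When $m\ge s$, fix an $s$-set $T\subseteq R$, and let $\Prb^*$ denote probability conditional on $T\subseteq A$. Note that $\Prb^*(F\mid J=j)=h_j$ and $g\,\Prb^*(J=j)=\Prb(J=j)\,(j)_s/(m)_s$. Choose $u\notin T$ with $y_u$ largest, and put
\[
\beta=\Prb^*(F\mid u\notin A)\,,\qquad\eta=\Prb^*(J\ge m/C)\,.
\]
For integers $i\ge\max\{s,\lambda\}$ we have $m-i\le(1-p)m$ and $k-i\le pb$. Hence, for such $i$ in the support of $J$,
\begin{equation}\label{ratio}
\frac{\Prb^*(J=i+1)}{\Prb^*(J=i)}=\frac{(m-i)(k-i)}{(i-s+1)(b-k+i+1)}\le\frac\lambda{i-s+1}\,.
\end{equation}

We begin with two estimates, which serve for large and for small $\lambda$ respectively.

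\begin{lemma}\label{key}
Suppose that $m\ge s$, and that $y_R\ge0$, or $\lambda\ge200s$, or $b\le n/(4k)$. Then
\[
Q\ \ge\ gq+\Prb(F,\,J=0)+g\,(\beta/2-2\eta)\,.
\]
\end{lemma}
\begin{proof}
We have $f_s(m,0)=1$. By the definition of $C$, we also have $f_s(m,j)\ge(j)_s/(m)_s$ for $j<m/C$; the right side is $0$ if $j<s$. Hence
\[
Q\ge\Prb(F,\,J=0)+g\,\big(\Prb^*(F)-\eta\big)\,.
\]
It remains to show that $\Prb^*(F)\ge q+\beta/2-\eta$. We apply Lemma~\ref{stability} with $U=[n]\setminus T$, $\kappa=k-s$, $a=sy_R$ and $\varepsilon=\varepsilon_s$, and with $\mathcal E$ consisting of the $\kappa$-sets $X$ for which $|(T\cup X)\cap R|\ge m/C$. Since $16/9<e^{0.95}$, the condition $q\le2^{-16}\varepsilon_s^2$ holds by~\eqref{small}. Note that if $S(X)<0$, then $y(U\setminus X)=-S(X)>0$.

If $y_R\ge0$, then $S$ has mean $sy_R(1-q)\ge0$ on $U$ and positive mean on each relevant $U\setminus X$, so it is $\frac12$-balanced on all of them.

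If $y_R<0$, then $U$ and each relevant $U\setminus X$ have positive sum and size between $n/2$ and $n$. We apply Lemma~\ref{balance} to them, specifying the entries in $R$. If $b\le n/(4k)$, its second condition holds. If $\lambda\ge200s$, then $m,k\ge200s$, so $\kappa\ge k/2$, and each of these populations contains at least $m/2$ elements of $R$. Then the first condition holds, because $\lambda/4\ge50s$.
\end{proof}

\begin{lemma}\label{zero}
Suppose that $\lambda<200s$ and $b>n/(4k)$. Then $b\ge2k$, and~\eqref{goal} holds provided that $h_0\ge p/64$.
\end{lemma}
\begin{proof}
We have $\Prb(J=0)=(b)_k/(n)_k$, which is at least $(\frac{b-k}{n-k})^k$ when $b\ge k$. If $b\ge n/2$, then $b\ge2k$ and $\Prb(J=0)\ge e^{-km/(b-k)}\ge e^{-3\lambda}\ge e^{-600s}$. If $b<n/2$, then $k=\lambda n/m<400s$, and $b>1/(4p)\ge2k$ by~\eqref{small}. In this case $\frac{b-k}{n-k}\ge\frac b{2n}\ge\frac1{8k}$. So in both cases, by~\eqref{small},
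\[
\Prb(J=0)\ge(3200s)^{-400s}\ge(64p)^s\ge64g\,.
\]
Hence $Q\ge h_0\,\Prb(J=0)\ge gp\ge gq$.
\end{proof}

If $y_R\le0$, then $y(W)\ge0$. Corollary~\ref{tail}, applied to $W$, therefore shows that
\begin{equation}\label{hzero}
h_0\ge p/64\,,\qquad\text{when }\ y_R\le0\ \text{ and }\ b\ge2k\,.
\end{equation}
We now distinguish three cases. The following three lemmata together prove Proposition~\ref{step}.

\begin{lemma}
If $m>Ck$, then~\eqref{goal} holds.
\end{lemma}
\begin{proof}
Here $m>s$ and $\eta=0$, so we are done if Lemma~\ref{key} applies. Otherwise $y_R<0$, $\lambda<200s$ and $b>n/(4k)$, and we use Lemma~\ref{zero} and~\eqref{hzero}.
\end{proof}

In the other two cases $m\le Ck$, and so $b\ge n/2\ge2k$ by~\eqref{gap}. Also, \eqref{gap} gives $m/C\ge2.5\lambda$.

\begin{lemma}
If $m\le Ck$ and $h_0\ge p/64$, then~\eqref{goal} holds.
\end{lemma}
\begin{proof}
By Lemma~\ref{zero} we may assume that $\lambda\ge200s$. By Lemma~\ref{key} it then suffices to show that $g\eta\le\frac p{128}\,\Prb(J=0)$. Let $j=\lceil m/C\rceil$, so that $2.5\lambda\le j\le\min\{k,2m/C\}$. The ratio in~\eqref{ratio} is at most $1/2$ for $i\ge j$, and therefore
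\[
g\eta\le2g\,\Prb^*(J=j)\le2\,(2/C)^s\,\Prb(J=j)\,.
\]
Put $\omega=G(C)k/(n-k)$. Then $\omega\le1$ by the choice of $n$, and $\omega\le3Cp$ by~\eqref{Gbounds}. Lemma~\ref{rare} gives $\Prb(J=j)\le\omega^2\,\Prb(J=0)$. Using~\eqref{small} and $C>3$, we obtain
\[
\frac{g\eta}{\Prb(J=0)}\le36\,p\cdot Cp\cdot\left(\frac2C\right)^{s-1}\le\frac{36\,p}M\cdot s\left(\frac23\right)^{s-1}\le\frac{48\,p}M\,,
\]
which suffices when $M$ is large.
\end{proof}

In the last case the smuggler has made the event $F$ very unlikely when $J=0$. We show that he pays for this when $J$ is somewhat above its mean.

\begin{lemma}
If $m\le Ck$ and $h_0<p/64$, then~\eqref{goal} holds.
\end{lemma}
\begin{proof}
By~\eqref{hzero} we have $y_R>0$, and in particular $m\ge1$. We first show that
\begin{equation}\label{slice}
h_j\ge\frac{k-j}{1200\,k}\,,\qquad\text{for }\ 1.1\lambda\le j\le\min\{m,k-1\}\,.
\end{equation}
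Let $V_j=\Exp\big(|y(A)|\bigm|J=j\big)$, and let $\Delta$ be the maximum of $y$ on $W$ minus its mean on $W$. Given that $J=0$ and that $A$ contains a fixed largest element of $W$, the probability of $F$ is at most $h_0b/k<1/2$. So Lemma~\ref{tce} gives $\Delta\le12V_0$.

With $\theta=y_Rn/b>0$ we have $\Exp(y(A)\mid J=j)=\theta(j-\lambda)$. For $j$ as in~\eqref{slice} this mean is positive, and $\theta\lambda\le10V_j$. By Lemma~\ref{mad},
\[
V_0\le\theta\lambda+D(W,k)\le10V_j+\frac k{k-j}\,D(W,k-j)\le\frac{12k}{k-j}\,V_j\,.
\]
Lemma~\ref{tce} now gives $h_j\ge\frac12V_j/(8V_j+48V_0)\ge(k-j)/(1168k)$, which proves~\eqref{slice}.

Suppose first that $1.1\lambda<s$. Take $j=\min\{s,m\}$, which satisfies the conditions of~\eqref{slice}. By~\eqref{trivial},
\[
Q\ \ge\ h_j\cdot\frac{\Prb(J=j)}{\binom mj}\ =\ h_j\cdot\frac{(k)_j}{(n)_j}\cdot\frac{(b)_{k-j}}{(n-j)_{k-j}}\ \ge\ h_j\,g\left(1+\frac m{b-k+j}\right)^{-(k-j)}.
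\]
Since $k-j\le pb$, the last factor is at least $e^{-\lambda/(1-p)}\ge e^{-0.95s}$. Moreover, $h_j\ge1/(1200(s+1))$. Hence $Q\ge gp$ by~\eqref{small}.

Suppose now that $1.1\lambda\ge s$. Then $m>s$, and by Lemma~\ref{key} it suffices to show that $\beta\ge4\eta$. Take $j=s+\lfloor1.1\lambda\rfloor$, so that
\[
1.1\lambda\le j\le2.2\lambda\le0.88\,m/C\le0.88\,k\,.
\]
By~\eqref{slice}, $h_j\ge10^{-4}$. Also, $\Prb^*(u\in A\mid J=j)\le\max\{(k-j)/b,\ j/m\}\le3p$. Hence
\[
\beta\ge\Prb^*(F,\ u\notin A)\ge(10^{-4}-3p)\cdot\Prb^*(J=j)\,.
\]
On the other hand, the ratio in~\eqref{ratio} is at most $1/1.1$ for $i\ge j$, and $m/C-j\ge0.12\,\lambda/(Cp)\ge M/10$ by~\eqref{small}. Therefore $\eta\le11\cdot1.1^{-M/10}\cdot\Prb^*(J=j)$, and $\beta\ge4\eta$ when $M$ is large.
\end{proof}

\section{Proof of Theorem~\ref{main2}}\label{sec:lower}

Call $x\in(0,1)$ \emph{$r$-improvable} if $\limsup f_r(n,k)<x^r$ whenever $n\to\infty$ and $k/n\to x$. Since $(k)_r/(n)_r\to x^r$, this implies that $C_r\ge1/x$.

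\begin{lemma}\label{lift}
If $x$ is $s$-improvable and $1<1/p<1+G(1/x)$, then $p$ is $(s+1)$-improvable.
\end{lemma}
\begin{proof}
There is $\delta>0$ such that, for all large $m$ and $j=\lfloor xm\rfloor$, we have $f_s(m,j)\le(j)_s/(m)_s-\delta$. Let $X\sim\Bin(m,p)$. Since $\Exp((X)_s)=(m)_s\,p^s$, it follows from~\eqref{star} that
\[
\Exp\big(f_s(m,X)\big)\le p^s+\Prb(X<s)-\delta\cdot\Prb(X=j)\,.
\]
As $m\to\infty$, Stirling's formula gives
\[
\Prb(X<s)=(1-p)^m\,e^{o(m)}\qquad\text{and}\qquad\Prb(X=j)=(1-p)^m\left(\frac{p\,G(1/x)}{1-p}\right)^{xm}e^{o(m)}\,.
\]
By assumption $p\,G(1/x)>1-p$. We may therefore fix $m$ such that $\Exp(f_s(m,X))<p^s$.

Now apply~\eqref{rec} with $y=\one_{\{u\}}-1/n$ and with a set $R$ of size $m$ not containing $u$. This gives
\[
f_{s+1}(n,k)\le\frac kn\cdot\Exp\big(f_s(m,H)\big)\,,\qquad\text{where }H\sim\Hyp(n-1,m,k-1)\,.
\]
If $n\to\infty$ and $k/n\to p$, then $H$ converges in law to $X$, and the result follows.
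\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
We start from a well-known example (see~\cite{MM,HS}). Let $y$ equal $-1$ on three agents and $3/(n-3)$ on the others. If $n>3k$, then $y(A)\ge0$ exactly when $A$ misses those three agents. As $k/n\to x<1/3$, the probability of this tends to $(1-x)^3$. Hence every $x$ with $3<1/x<\gamma_1$ is $1$-improvable. By Lemma~\ref{lift}, the continuity of $G$ and induction, for $r\ge2$ every $p$ with $1<1/p<\gamma_r$ is $r$-improvable. This proves the first claim, and also that $C_r\ge\gamma_r$ for $r\ge1$.

Finally, \eqref{Gbounds} gives $\gamma_{r+1}-0.4\ge e\,(\gamma_r-0.4)$. Since $\gamma_1-0.4>e$, we conclude that $\gamma_r>e^r$.
\end{proof}

\section{Proof of Theorem~\ref{main3}}

The upper bound follows from~\eqref{star}. For the lower bound, we first show that the event $\{y(A)\ge0\}$ cannot be confined to atypical values of $J$.

\begin{lemma}\label{typical}
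Let $A$ be a $k$-sample from $[n]$, where $1\le k\le n/2$. Let $y$ be a zero-sum population on $[n]$, let $R\subseteq[n]$, and let $J=|A\cap R|$ have mean $\lambda$ and variance $\sigma^2$. Then
\[
\Prb\big(y(A)\ge0\ \text{ and }\ |J-\lambda|\le16\sigma+1\big)\ge\frac k{256\,n}\,.
\]
\end{lemma}
\begin{proof}
By Chebyshev's inequality, $\Prb(|J-\lambda|>16\sigma)\le1/256$. Let $u$ and $\alpha$ be as in Section~\ref{sec:tce}, with $S=y(A)$. If $\alpha\ge1/2$, then Corollary~\ref{tail} gives $\Prb(y(A)\ge0)\ge1/128$, and we are done.

Suppose that $\alpha<1/2$. A sample conditioned to contain $u$ can be obtained from an unconditioned one by exchanging at most one element. Hence $\Prb(|J-\lambda|>16\sigma+1\mid u\in A)\le1/256$, and the probability in question is at least $\frac kn(\frac12-\frac1{256})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main3}]
Fix $r$, and put $\psi(v)=rv/(r+v)$ and $c_0=e^{-802}/256$. We prove by induction on $s\in\{0,\ldots,r\}$ that, for all $0\le k\le n$,
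\begin{equation}\label{potential}
f_s(n,k)\ge c_0^{\,s}\left(\frac vn\right)^{\min\{s,v\}}e^{-\psi(v)}\,,\qquad\text{where }v=\min\{k,n-k\}\,,
\end{equation}
and where a power with exponent $0$ is read as $1$. Since $\psi\le r$, the theorem then follows with $c=c_0/e$.

The cases $s=0$ and $v=0$ are trivial. To pass from $s$ to $s+1$ we may assume, by~\eqref{trivial}, that $1\le k\le n/2$. Write $p=k/n$. If $k\le s$, then $f_{s+1}(n,k)\ge\binom nk^{-1}\ge(p/e)^k$, which suffices. So let $k>s$. Take $R$ and $y$ as in~\eqref{rec}, with $m=|R|$, and put $w=16\sigma+1$ in the notation of Lemma~\ref{typical}. Let $j$ be a possible value of $J$ with $|j-\lambda|\le w$, and now write $v=\min\{j,m-j\}\le k$ and $t=\min\{s,v\}$. By Lemma~\ref{typical} and the induction hypothesis, it suffices to show that
\begin{equation}\label{onestep}
(v/m)^t\,e^{-\psi(v)}\ge e^{-802}\,p^s\,e^{-\psi(k)}\,.
\end{equation}
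This is clear if $t=0$ or $v\ge\lambda$, because $\psi$ is increasing. Otherwise $0<\lambda-v\le w$, since $m\ge2\lambda$. As $t/v\le2r/(r+v)$, we have
\[
(v/m)^t=p^t(v/\lambda)^t\ge p^s\exp\left(-\frac{2rw}{r+v}\right).
\]
Define $x\ge0$ and $z\ge0$ by
\[
x^2=\psi(k)-\psi(v)=\frac{r^2(k-v)}{(r+k)(r+v)}\,,\qquad z=\frac{r+v}r\cdot x\,.
\]
The formula for the hypergeometric variance gives
\[
\sigma^2\le\frac{\lambda(k-\lambda)}k\le\frac{v(k-v)}k+w\le\frac{(r+v)(k-v)}{r+k}+w=z^2+16\sigma+1\,.
\]
Hence $\sigma\le z+17$, and so $2rw/(r+v)\le32x+546$. Since $x^2-32x-546\ge-802$, inequality~\eqref{onestep} follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AP} J.~Ai, C.~Pelekis, On lower bounds for hypergeometric tails, arXiv:2601.09485.
\bibitem{AHS} N.~Alon, H.~Huang, B.~Sudakov, Nonnegative $k$-sums, fractional covers, and probability of small deviations, \emph{J. Combin. Theory Ser. B} 102 (2012), 784--796.
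\bibitem{CSS} A.~Chowdhury, G.~Sarkis, S.~Shahriari, A new quadratic bound for the Manickam--Mikl\'os--Singhi conjecture, arXiv:1403.1844.
\bibitem{FC} L.~Fan, Y.~Chen, A proof of the Manickam--Mikl\'os--Singhi conjecture, arXiv:2611.41040.
\bibitem{FM} T.~S.~Ferguson, C.~Melolidakis, On the inspection game, \emph{Naval Res. Logist.} 45 (1998), 327--334.
\bibitem{HS} S.~G.~Hartke, D.~Stolee, A linear programming approach to the Manickam--Mikl\'os--Singhi conjecture, \emph{European J. Combin.} 36 (2014), 53--70.
\bibitem{HJ} J.~Hoffmann-J{\o}rgensen, Sums of independent Banach space valued random variables, \emph{Studia Math.} 52 (1974), 159--186.
\bibitem{IKT} E.~Iarovikova, A.~Kupavskii, A.~Tian, Proof of the MMS conjecture, arXiv:2612.08455.
\bibitem{Liu} S.~Liu, The sharp uniform constant in the Manickam--Mikl\'os--Singhi problem, arXiv:2612.40513.
\bibitem{Lovasz} L.~Lov\'asz, On the Shannon capacity of a graph, \emph{IEEE Trans. Inform. Theory} 25 (1979), 1--7.
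\bibitem{MM} N.~Manickam, D.~Mikl\'os, On the number of non-negative partial sums of a non-negative sum, in \emph{Combinatorics (Eger, 1987)}, North-Holland, 1988, 385--392.
\bibitem{MS} N.~Manickam, N.~M.~Singhi, First distribution invariants and EKR theorems, \emph{J. Combin. Theory Ser. A} 48 (1988), 91--103.
\bibitem{Pok} A.~Pokrovskiy, A linear bound on the Manickam--Mikl\'os--Singhi conjecture, \emph{J. Combin. Theory Ser. A} 133 (2015), 280--306.
\bibitem{Serfling} R.~J.~Serfling, Probability inequalities for the sum in sampling without replacement, \emph{Ann. Statist.} 2 (1974), 39--48.
\bibitem{WL} J.~Wen, B.~Lv, Counting nonnegative $k$-sums: the Manickam--Mikl\'os--Singhi conjecture and beyond, arXiv:2612.12625.
\bibitem{Wilson} R.~M.~Wilson, The exact bound in the Erd\H{o}s--Ko--Rado theorem, \emph{Combinatorica} 4 (1984), 247--257.
\end{thebibliography}

\end{document}
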